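# Learning Typical Circuits from One Noisy Bit per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the passive learning of circuits whose wiring, gates and input distribution are worst-case, but whose gates carry independent random real labels. Besides the value of the circuit, an example shows one noisy bit per layer, whose mean is proportional to the label-weighted sum of the gates in that layer. We give an algorithm that learns circuits of size $s$ and depth $d$ to error $\varepsilon$, for all but a $\delta$ fraction of labelings, in time $(s/\varepsilon\delta)^{O(d)}$. The gates may be Boolean of fan-in two or, more generally, bounded quadratic forms. Thus typical $\mathrm{NC}^1$ circuits are learnable in this model in time $n^{O(\log n)}$ under every distribution. We then prove lower bounds for depths between order $\log\log s$ and a small power of $s$. If subexponentially secure local pseudorandom generators exist, quadratic circuits require time $s^{\Omega(d)}$, so our exponent is optimal up to a constant factor. If $\mathrm{NC}^1$ contains subexponentially secure pseudorandom functions, Boolean circuits require time $s^{\Omega(d/\log(d\log s))}$. Finally, we extend the algorithm to semi-random labels.

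## 1. INTRODUCTION

Freund, Kearns, Ron, Rubinfeld, Schapire and Sellie [12] showed that an automaton with a worst-case graph and randomly labeled states can be learned from a random walk that reveals one bit per step. Their automata remember only logarithmically many bits, so a few outputs can identify the entire state. We ask what survives when the state is far too large to be identified. Our setting has two main features:

- The machine is an arbitrary layered circuit, run on inputs from an arbitrary distribution. Only the *labels* of its gates are random.
- The learner is passive. From each layer, however wide, it sees a single noisy bit, whose bias is the label-weighted sum of the gates in that layer divided by the size of the circuit.

One may picture an observer who takes one power measurement per clock tick from a chip of unknown design. An adversary designed the chip, but did not control the exact current drawn by each gate.

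The question is natural because automata are only half of the intractability theorem that motivated [12]. Kearns and Valiant [17] proved hardness for Boolean formulae as well, or equivalently for circuits of logarithmic depth. Random labels were known to remove the first obstacle. We determine how far they remove the second.

A circuit of size $s$ and depth $d$ with gates of fan-in two computes a polynomial of degree at most $2^d$, so regression learns it in time $s^{O(2^d)}$. Our first theorem lowers this to $s^{O(d)}$ for almost all labelings. For polynomial-size circuits of logarithmic depth, $O(\log n)$ extra noisy bits per example give time $n^{O(\log n)}$. For polylogarithmic depth the time is still quasi-polynomial. The theorem also covers real-valued circuits with bounded quadratic gates.

Our second theorem shows, under cryptographic assumptions stated in Section 5, that little more is possible. For depths between order $\log\log s$ and a small power of $s$, the complexity for quadratic circuits is $s^{\Theta(d)}$. For Boolean circuits we determine the exponent to within a factor $O(\log(d\log s))$. So, unlike an automaton on a random walk, a sufficiently deep circuit can stay hard under random labels.

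The algorithm does not try to recover the gates. It maintains features in which every gate seen so far is nearly linear. The gates of the next layer are then nearly quadratic, but keeping all products would square the size of the representation. We fit one quadratic form to the new output bit, and keep only the directions in which this fit can move cheaply. The key fact is that the derivative of the fit with respect to a gate's label is usually close to the gate itself. Hence the retained directions contain every gate of the layer, although only one combination of them was observed.

To obtain an exponent linear in $d$, we measure the size of the features by their norm rather than their number. The norm grows by a polynomial factor per layer, and this factor depends only logarithmically on the accuracy.

The model has limits that should be kept in view. The labels are real numbers, each layer has its own output, and the hypothesis is not a circuit of the target's form. Our results do not subsume those of [12], where walks may be arbitrarily long.

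After the history and the definitions, Section 4 gives the algorithm and Section 5 the lower bounds. Each first establishes a property of random labels and then uses it. Section 6 gives extensions.

## 2. HISTORY OF THE PROBLEM

Earlier work can be sorted by how much of the computation the learner sees.

When only the final value is seen, circuits of logarithmic depth are cryptographically hard to learn [17]. This remains true under the uniform distribution and with queries, since such circuits compute pseudorandom functions [19]. Daniely and Vardi [9] derive many further hardness results from local pseudorandom generators.

When every gate is seen, learning is easy one gate at a time. This idea goes back to Rivest and Sloan [22] and underlies recent work on chain-of-thought supervision [16]. Angluin *et al.* [3] instead allow the learner to overwrite wires.

The closest model to ours is the "brain dump" model of Daniely [7], in which each layer of a worst-case circuit is observed through random signed majorities of its gates. He obtains polynomial time for any depth and any constant fan-in, but needs more labels per layer than the layer has gates. We use one bit per layer.

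Other positive results restrict the target or the distribution. Allen-Zhu and Li [2] learn quadratic networks of slowly growing depth whose layers all feed the output. They assume a regular input distribution and rapidly decreasing contributions from successive layers. The staircase results [1, 21] concern hierarchies of monomials under product distributions. For automata, the average-case approach begins with Trakhtenbrot and Barzdin' [25], and Cheng [6] has recently learned random transition tables from final labels alone.

Several of our ingredients have precedents. Quadratic networks were learned through low-rank matrix problems by Livni *et al.* [18]. Daniely, Schain and Yehudai [8] alternate quadratic expansion with convex reduction of the features. Our regularizer is the spectral hypentropy of Ghai, Hazan and Singer [13]. The derivative of a regularized fit is studied in statistics in connection with degrees of freedom [24]. The algebraic prototype of our key lemma is the observation, used by Flanders [11], that a linear space of matrices is tangent to the bounded-rank variety at any element of maximal rank.

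Our lower bound combines the tree construction of Goldreich, Goldwasser and Micali [14] with the standard idea of drowning leakage in noise. Leakage-resilient versions of that tree were given by Dodis and Pietrzak [10]. Weighted sums of bits are a standard model of power leakage [23].

## 3. PRELIMINARIES

Let $X\subseteq[-1,1]^n$. A *quadratic circuit* of size $s\ge2$ and depth $d$ has $s$ nodes, divided into nonempty layers $L_0,\dots,L_d$. We identify a node with the function it computes, which must map $X$ into $[-1,1]$. Layer $L_0$ consists of $1,x_1,\dots,x_n$. Every other node is a *gate*
$$v=\sum_{p,q}c_{pq}\,p\,q,\qquad \sum_{p,q}|c_{pq}|\le s,$$
where $p,q$ range over nodes of earlier layers. One node $o$ is the *output node*.

A *Boolean circuit* has $X=\{\pm1\}^n$, and each gate is any $\pm1$-valued function of at most two earlier nodes. Fourier expansion shows that Boolean circuits are quadratic circuits.

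A *random labeling* gives each gate $v$ an independent label $\gamma_v$, uniform in $[-1,1]$. Put
$$f_j=\frac1s\sum_{v\in L_j}\gamma_v\,v .$$
An *example* is a tuple $(x,y_1,\dots,y_d,y_*)$. Here $x$ is drawn from an unknown distribution $\mu$ on $X$. Given $x$, the other entries are independent signs with means $f_1(x),\dots,f_d(x),o(x)$. The learner is told $s$ and $d$, but not the wiring, the gates or the labels.

The following definition adapts the terminology of [12, 25].

**Definition 1.** An algorithm *learns uniformly almost all* circuits of a class if the following holds for every circuit in the class, every $\mu$, and all $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, a random labeling is such that the algorithm, with probability at least $1-\delta$, returns $H:X\to[-1,1]$ with $\mathbf E_\mu(H-o)^2\le\varepsilon$.

The hypothesis sees only $x$, and the running time includes the time to evaluate it once. If $o$ is Boolean, the sign of $H$ errs with probability at most $\varepsilon$.

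For $\Omega\subseteq X$ we write $\mathbf E_\Omega[g]=\mathbf E_\mu[g\mathbf 1_\Omega]$ and $\|g\|_\Omega^2=\mathbf E_\Omega[g^2]$. The Euclidean norm of a vector is $|a|$. For a symmetric matrix $M$, the trace, Frobenius and operator norms are $\|M\|_*$, $\|M\|_F$ and $\|M\|$, and $|M|=(M^2)^{1/2}$.

## 4. LEARNING FROM ONE BIT PER LAYER

This section proves the following theorem.

**THEOREM 1.** *There is an algorithm that learns uniformly almost all quadratic circuits of size $s$ and depth $d$, and in particular Boolean circuits, in time $(s/\varepsilon\delta)^{O(d)}$.*

We first show what one output bit reveals about a layer, and then give the algorithm.

### 4.1. Geometry

**Definition 2.** A *$(B,\eta)$-frame* of dimension $D$ for a set $V$ of nodes consists of a set $\Omega\subseteq X$ and a map $\varphi:\Omega\to\mathbb R^D$ such that

1. $|\varphi(x)|^2\le B$ for all $x\in\Omega$;
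2. $\mathbf E_\Omega[\varphi\varphi^T]\preceq I$;
3. each $p\in V$ has a vector $a_p$ with $|a_p|\le3$ and $\|p-\langle a_p,\varphi\rangle\|_\Omega\le\eta$.

The learner will know $\Omega$ and $\varphi$, but not the vectors $a_p$.

Throughout this subsection, fix $j$ and a $(B,\eta)$-frame for $L_0\cup\dots\cup L_{j-1}$. The frame does not depend on the labels of $L_j$. Write $f=f_j$ and $y=y_j$, and set
$$\Lambda=1+\ln(sD),\qquad K=35s^2\Lambda .$$

**LEMMA 2.** *For each $v\in L_j$ there is a symmetric $M_v$ such that $\varphi^TM_v\varphi=v+e_v+e'_v$, where*
$$\|M_v\|_*\le9s,\qquad \|e_v\|_\Omega\le2s\eta,\qquad \mathbf E_\Omega|e'_v|\le s\eta^2 .$$

*Proof.* Let $M_v$ be the symmetric part of $\sum c_{pq}a_pa_q^T$. Write $\langle a_p,\varphi\rangle=p+r_p$, and take
$$e_v=\sum c_{pq}(p\,r_q+r_p\,q),\qquad e'_v=\sum c_{pq}r_pr_q.$$
The bounds follow from $|p|,|q|\le1$ and the Cauchy–Schwarz inequality. ∎ (Lemma 2)

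The term $e'_v$ is small only in $L^1$, so we need a loss of bounded slope. Define $\ell$ by
$$\ell(0)=\ell'(0)=0,\qquad \ell''(t)=\min(1,9/t^2).$$
Then $\ell(t)=t^2/2$ for $|t|\le3$, and $|\ell'|\le6$. On any interval of length 2, the values of $\ell''$ differ by a factor less than 3.

For a symmetric $D\times D$ matrix $M$ with eigenvalues $\lambda_k$, define
$$\Phi(M)=\sum_k\rho(\lambda_k),\qquad \rho(t)=\int_0^t\operatorname{arsinh}(D\tau)\,d\tau .$$
The function $\rho$ is even, nonnegative and smooth. The minimum of $\rho(t)-t$ is $-(\cosh1-1)/D\ge-1/D$. Also $|\rho'(t)|\le\ln(1+2D|t|)$. Therefore
$$\|M\|_*-1\le\Phi(M)\le\|M\|_*\ln(1+2D\|M\|_*),\qquad \|\nabla\Phi(M)\|\le\ln(1+2D\|M\|_*).\tag{1}$$

Let $Q_M$ be the Hessian of $\Phi$ at $M$, viewed as a quadratic form. The Daleckii–Krein formula [5, Theorem V.3.3] states that, in an eigenbasis of $M$, the coefficient of $Z_{kl}^2$ in $Q_M(Z)$ is the average of $\rho''$ between $\lambda_k$ and $\lambda_l$. Since $\rho''(t)\ge1/(|t|+1/D)$, we get
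$$Q_M(Z)\ge\sum_{k,l}\frac{Z_{kl}^2}{\sigma_k+\sigma_l},\qquad \sigma_k=|\lambda_k|+\frac1D.\tag{2}$$

**Definition 3.** The *fit* is the symmetric matrix $M$ minimizing
$$\mathbf E_\Omega\big[\ell(y-\varphi^TM\varphi)\big]+\eta^2\Phi(M).\tag{3}$$
We write $z=\varphi^TM\varphi$.

The objective is coercive by (1) and strictly convex by (2), so the fit exists and is unique.

**LEMMA 3.** *For every labeling,*
$$\|M\|_*\le K+1,\qquad \|\nabla\Phi(M)\|\le5\Lambda,\qquad \mu\{x\in\Omega:|z(x)|>2\}\le2K\eta^2.$$

*Proof.* For each $x$, let $g_x(t)=\mathbf E[\ell(y-t)-\ell(y-f(x))\mid x]$. This function is convex, with $g_x''\le1$ and $|g_x'|\le6$. For $|t|\le2$ it equals $(t-f(x))^2/2$. Hence $g_x\ge0$ everywhere, and $g_x(t)\ge1/2$ when $|t|>2$. Up to an additive constant, (3) is $\mathbf E_\Omega[g_x(z)]+\eta^2\Phi(M)$.

Compare the fit with $M^*=\frac1s\sum_v\gamma_vM_v$. By Lemma 2, $\|M^*\|_*\le9s$ and $\varphi^TM^*\varphi=f+e+e'$, where $\|e\|_\Omega\le2s\eta$ and $\mathbf E_\Omega|e'|\le s\eta^2$. Moreover $g_x(f+e+e')\le e^2/2+6|e'|$. Using (1),
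$$\mathbf E_\Omega[g_x(z)]+\eta^2\Phi(M)\le(2s^2+6s+27s\Lambda)\eta^2\le K\eta^2 .$$
Both terms on the left are nonnegative. The first gives the bound on the measure. The second gives $\|M\|_*\le K+1$, and then $\|\nabla\Phi(M)\|\le\ln(1+4DK)\le5\Lambda$. ∎ (Lemma 3)

Now fix a gate $v\in L_j$ and all labels other than $\gamma_v$. Put $t=\gamma_v/s$, so that $f$ has derivative $v$ with respect to $t$. The gradient of (3) is continuously differentiable in $(M,t)$, and the Hessian in $M$ is positive definite. By the implicit function theorem, the fit is continuously differentiable in $t$. We denote derivatives in $t$ by dots.

The next lemma is the main step. It says that $\dot z$ is usually close to $v$, and that $\dot M$ is usually a cheap direction.

**LEMMA 4.** *Let $\Omega_4=\{x\in\Omega:|z(x)|\le4\}$ and*
$$A_v=\frac{\|v-\dot z\|_{\Omega_4}^2}{3\eta^2}+2Q_M(\dot M).$$
*The average of $A_v$ over uniform $\gamma_v\in[-1,1]$ is at most $8sK$.*

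*Proof.* Define the residual
$$u=\frac{1+f}2\,\ell'(1-z)+\frac{1-f}2\,\ell'(-1-z).$$
Then $|u|\le6$, and the optimality condition for (3) is
$$\mathbf E_\Omega[u\,\varphi\varphi^T]=\eta^2\nabla\Phi(M).\tag{4}$$
We study $\Gamma(t)=\mathbf E_\Omega[u\,(v+e_v)]$. We will show that $\Gamma$ is always small, but increases quickly wherever $A_v$ is large.

For the first claim, pair (4) with $M_v$. This gives
$$\Gamma=\eta^2\langle\nabla\Phi(M),M_v\rangle-\mathbf E_\Omega[u\,e'_v].$$
By Lemmas 2 and 3,
$$|\Gamma(t)|\le(45s\Lambda+6s)\eta^2\le K\eta^2\qquad\text{for all }|t|\le1/s.\tag{5}$$

For the second claim, differentiate $u$. We obtain $\dot u=cv-w\dot z$, where
$$c=\frac{\ell'(1-z)-\ell'(-1-z)}2,\qquad w=\frac{1+f}2\,\ell''(1-z)+\frac{1-f}2\,\ell''(-1-z).$$
Both $c$ and $w$ are averages of values of $\ell''$ on $[-1-z,1-z]$. Hence $0<w\le1$ and $|c/w-1|\le2$. Also $c=w=1$ where $|z|\le2$, and $w\ge9/25>1/3$ on $\Omega_4$.

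Put $b=v-\dot z$ and $h=(c/w-1)v$, so that $\dot u=w(b+h)$. The function $h$ is bounded by 2 in absolute value and vanishes where $|z|\le2$. Lemma 3 therefore gives $\|h\|_\Omega^2\le8K\eta^2$.

Differentiating (4) and pairing with $\dot M$ gives $\mathbf E_\Omega[\dot u\dot z]=\eta^2Q_M(\dot M)$. Since $v$ and $e_v$ do not depend on $t$,
$$\dot\Gamma=\mathbf E_\Omega[\dot u\,(b+e_v+\dot z)]=\mathbf E_\Omega[w(b+h)(b+e_v)]+\eta^2Q_M(\dot M).$$
Now use the identity
$$2(b+h)(b+e_v)=b^2+(b+h+e_v)^2-h^2-e_v^2 .$$
Together with $\|e_v\|_\Omega^2\le K\eta^2$, it yields
$$2\dot\Gamma\ge\mathbf E_\Omega[wb^2]+2\eta^2Q_M(\dot M)-9K\eta^2\ge(A_v-9K)\eta^2 .$$
By (5), the average of $\dot\Gamma$ over $[-1/s,1/s]$ is at most $sK\eta^2$. So the average of $A_v$ is at most $(2s+9)K\le8sK$. ∎ (Lemma 4)

The learner cannot vary a label, so it cannot compute $\dot M$. However, $M$ alone determines a small set of features that contains every cheap direction.

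**LEMMA 5.** *Suppose $S\succeq|M|+I/D$. For every symmetric $Z$ there is a matrix $W$ with*
$$\varphi^TZ\varphi=(S^{1/2}\varphi)^TW\varphi,\qquad \|W\|_F^2\le2Q_M(Z).$$
*Moreover, $\mathbf E_\Omega|S^{1/2}\varphi\otimes\varphi|^2\le B\operatorname{tr}S$.*

*Proof.* Let $S_0=|M|+I/D$. In an eigenbasis of $M$, define
$$U_{kl}=\frac{2\sqrt{\sigma_k}\,Z_{kl}}{\sigma_k+\sigma_l}.$$
The symmetric part of $S_0^{1/2}U$ is $Z$. By symmetry in $k,l$ and by (2),
$$\|U\|_F^2=\sum_{k,l}\frac{4\sigma_kZ_{kl}^2}{(\sigma_k+\sigma_l)^2}=2\sum_{k,l}\frac{Z_{kl}^2}{\sigma_k+\sigma_l}\le2Q_M(Z).$$
Take $W=S^{-1/2}S_0^{1/2}U$, and note that $\|S^{-1/2}S_0^{1/2}\|\le1$.

Finally, $|S^{1/2}\varphi\otimes\varphi|^2=(\varphi^TS\varphi)|\varphi|^2$. The first two properties of a frame bound its expectation by $B\operatorname{tr}S$. ∎ (Lemma 5)

The full set of products $\varphi\otimes\varphi$ can have squared norm $B^2$. Lemma 5 replaces this by $O(KB)$, and $K$ is only logarithmic in $D$.

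### 4.2. Algorithm

The new features must be normalized before they can be used again.

**Definition 4.** A *$(T,\eta)$-representation* of a set $V$ of nodes consists of a set $\Omega$ and a vector-valued map $\psi$ on $\Omega$ with $\mathbf E_\Omega|\psi|^2\le T$, such that each $p\in V$ has a vector $a$ with $|a|\le1$ and $\|p-\langle a,\psi\rangle\|_\Omega\le\eta$.

In the next two lemmas, a procedure is *efficient* if, for any $\delta'$, it fails with probability at most $\delta'$ and takes time polynomial in $s$, the input dimension, $T$ or $B$, $1/\eta$, $1/\beta$ and $\log(1/\delta')$. Evaluating the input features counts as one step. The output features are computed from one evaluation of the input features within the same time bound.

**LEMMA 6.** *Let $\beta,\eta\in(0,1/2]$. From a $(T,\eta)$-representation of $V$ and unlabeled examples, one can efficiently compute a $(T/\beta,3\eta)$-frame for $V$ of dimension $\lceil T/\eta^2\rceil$. The domain loses measure at most $\beta$.*

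The proof is by truncation and principal components, and is given in Appendix A.

**LEMMA 7.** *Fix a $(B,\eta)$-frame for the layers before $L_j$, a number $A\ge1$, and a labeling with $A_v\le A$ for all $v\in L_j$. From examples $(x,y_j)$ one can efficiently compute a $(3AKB,\sqrt{3A}\,\eta)$-representation of $L_0\cup\dots\cup L_j$. The domain loses measure at most $2K\eta^2$.*

*Proof.* Compute $\hat M$ with $\|\hat M-M\|_F\le1/(B+D)$. This is a strongly convex stochastic optimization problem, and Appendix A shows that it can be solved efficiently. Set
$$S=|\hat M|+\frac2DI,\qquad \Omega'=\{x\in\Omega:|\varphi^T\hat M\varphi|\le3\},\qquad \psi=\big(3\varphi,\ \sqrt A\,S^{1/2}\varphi\otimes\varphi\big).\tag{6}$$

Since $|\varphi^T\hat M\varphi-z|\le1$, we have $\Omega'\subseteq\Omega_4$, and $|z|>2$ on $\Omega\setminus\Omega'$. Lemma 3 bounds the measure lost.

The map $M\mapsto|M|$ on symmetric matrices is 1-Lipschitz in the Frobenius norm. Hence $S\succeq|M|+I/D$ and $\operatorname{tr}S\le K+4\le2K$. Lemma 5 now gives
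$$\mathbf E_{\Omega'}|\psi|^2\le9B+2AKB\le3AKB.$$

A node $p$ of an earlier layer is represented by $a_p/3$ in the first block of $\psi$. For $v\in L_j$, apply Lemma 5 with $Z=\dot M$, the derivative belonging to $v$. It gives $\|W\|_F^2\le A$. The coefficient vector $W/\sqrt A$ in the second block then represents $\dot z$, and $\|v-\dot z\|_{\Omega'}^2\le3A\eta^2$. ∎ (Lemma 7)

Let $P=(s/\varepsilon\delta)^C$ for a sufficiently large absolute constant $C$. Set
$$\beta=\frac{\varepsilon}{6s},\qquad T_j=P^{j+1},\qquad \eta_j=P^{j-d-2}.$$
The algorithm, which we call **Tangent**, is shown in Fig. 1. Every step uses fresh examples.

> 1. Let $\Omega=X$ and $\psi=(1,x_1,\dots,x_n)$.
> 2. For $j=1,\dots,d$:
>    - (a) Apply Lemma 6 with $(T_{j-1},\eta_{j-1})$ to obtain a frame $\varphi$. Let $K$ be the constant of Section 4.1 for this frame, and let $A=16s^2K/\delta^2$.
>    - (b) Using only $x$ and $y_j$, compute an approximate minimizer $\hat M$ of (3).
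>    - (c) Replace $(\Omega,\psi)$ by the pair in (6).
> 3. Apply Lemma 6 with $(T_d,\eta_d)$ to obtain a frame $\varphi$.
> 4. Minimize $\mathbf E_\Omega(y_*-\langle a,\varphi\rangle)^2$ over $|a|\le3$, to within $\varepsilon/4$.
> 5. On $\Omega$, let $H$ be $\langle a,\varphi\rangle$ clipped to $[-1,1]$. Elsewhere let $H=0$.

**FIG. 1.** Algorithm **Tangent**.

*Proof of Theorem 1.* We show by induction that, barring the failures counted below, $(\Omega,\psi)$ is a $(T_j,\eta_j)$-representation of $L_0\cup\dots\cup L_j$ after round $j$. This is clear for $j=0$.

In round $j$ the frame has $B=T_{j-1}/\beta$, $\eta=3\eta_{j-1}$ and $D\le P^{2d+6}$. Since $d\le s$, we have $K=O(s^3\ln P)$. For $C$ large enough, therefore,
$$3AK/\beta\le P,\qquad 3\sqrt{3A}\le P,\qquad 2K\eta^2\le\beta .$$
So Lemma 7 completes the induction step, provided that $A_v\le A$ for all $v\in L_j$.

The frame of round $j$ is computed from inputs and from the bits $y_1,\dots,y_{j-1}$ only. It is thus independent of the labels of $L_j$. Condition on it and on the success of the earlier steps. By Lemma 4 and Markov's inequality, each $v\in L_j$ has $A_v>A$ with probability at most $\delta^2/2s$. Over all gates, these failures have probability at most $\delta^2/2$.

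Allow each of the $2d+2$ estimation steps failure probability $\delta^2/8s$. The total failure probability, over labels and examples together, is then at most $\delta^2$. By Markov's inequality, at most a $\delta$ fraction of labelings have conditional failure probability above $\delta$.

Suppose nothing fails. The measure discarded is at most $(2d+1)\beta\le\varepsilon/2$, and the squared error there is at most 1. On the final domain, $o$ is within $3\eta_d$ of some $\langle a,\varphi\rangle$ with $|a|\le3$. Since $\mathbf E[y_*\mid x]=o(x)$, step 4 has squared error at most $9\eta_d^2+\varepsilon/4\le\varepsilon/2$. Clipping does not increase this error.

Every dimension, norm bound and inverse accuracy is $P^{O(d)}$. Features are evaluated by one pass through the rounds. The total time is therefore $P^{O(d)}$. ∎ (Theorem 1)

The bit $y_*$ is used only in step 4. The layer outputs alone thus produce features in which every gate, and hence every $f_j$, is approximately linear.

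## 5. HARDNESS OF TYPICAL CIRCUITS

We use either of two assumptions. In each, $\alpha\in(0,1)$ and $c$ are constants and $\kappa$ is any sufficiently large integer. *Secure* means that no circuit of size $2^{\kappa^\alpha}$ has distinguishing advantage above $\kappa^{-\alpha}$.

**Assumption A.** There are functions $F_\kappa:\{\pm1\}^\kappa\times\{\pm1\}^\kappa\to\{\pm1\}$, computed by Boolean circuits of depth $c\log\kappa$, such that $F_\kappa(k,\cdot)$ with uniform $k$ is a secure pseudorandom function.

**Assumption B.** There are secure pseudorandom generators from $\kappa$ bits to $\lceil\kappa^{1+\alpha}\rceil$ bits in which each output depends on at most $c$ inputs.

The construction of Naor and Reingold [19] gives Assumption A under a subexponential Diffie–Hellman assumption. Goldreich's generator is the usual candidate for Assumption B; see [4, 15].

**THEOREM 8.** *Under either assumption there is a constant $C$ such that the following holds for all large $s$ and all $d$ with $C\log\log s\le d\le s^{1/C}$. Take $\varepsilon=\delta=1/10$.*

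- *Under Assumption A, learning uniformly almost all Boolean circuits of size $s$ and depth $d$ requires time $s^{\Omega(d/\log(d\log s))}$.*
- *Under Assumption B, learning uniformly almost all quadratic circuits of size $s$ and depth $d$ requires time $s^{\Omega(d)}$.*

*Both bounds hold for the uniform distribution on $\{\pm1\}^n$, even if the learner is given the labels and may choose the inputs of its examples.*

The hard circuit follows a path in a pseudorandom tree whose degree is a power of $s$. Each vertex supplies both the key for the next step and the noise that hides that step.

### 5.1. Noise from Random Labels

Let $R$ be a large power of two, and let $1\le m\le R^{c_0}$ for a sufficiently small constant $c_0\le1/4$. Put $J=R^{16}$ and $\zeta=R^{-m}$.

The designer of the circuit cannot choose the labels. The first lemma shows that copying random bits many times produces good noise anyway.

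**LEMMA 9.** *Let $G_1,\dots,G_R$ be independent, each a sum of $J$ independent uniform variables on $[-1,1]$. Let $\nu$ be uniform in $\{\pm1\}^R$, and let $\xi$ be the sum of two independent uniform variables on $[-\zeta,\zeta]$. Let $p_G$ be the density of $\langle G,\nu\rangle+\xi$ given $G$. Then*
$$\mathbf E_G\int|p_G'|=O(J^{-1/2}).$$

The proof is in Appendix B. Shifting a variable with density $p_G$ by $\theta$ changes its law by at most $|\theta|\int|p_G'|$ in total variation.

The *selectors* of a digit $a\in[R]$ are the $R$ signs that indicate its value.

**LEMMA 10.** *Under either assumption there are $\kappa\le R$ and a map $N:\{\pm1\}^\kappa\times[R]\to\{\pm1\}^{R^3}$ with the following properties.*

1. *For uniform $k$, circuits of size $R^{O(m)}$ distinguish $(N(k,a))_{a\in[R]}$ from uniform with advantage at most $1/(100m)$.*
2. *$N(k,a)$ is computed from $k$ and the bits and selectors of $a$ by at most $R^6$ gates in $\tau$ layers. Under Assumption A, the gates are Boolean and $\tau=O(\log(m\log R))$. Under Assumption B, they are quadratic and $\tau=O(1)$.*

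*Proof.* Under Assumption A, take $\kappa=\lceil(m\log_2R)^{2/\alpha}\rceil$, and let bit $i$ of $N(k,a)$ be $F_\kappa(k,(a,i))$. Each bit costs $\kappa^{O(1)}\le R$ gates. Circuits of size $2^{(m\log_2R)^2}$ have advantage at most $(m\log_2R)^{-2}$.

Under Assumption B, take $\kappa=R$. Compose a constant number of generators and truncate, to obtain $R^4$ bits $g_{a,i}(k)$. Each depends on $O(1)$ bits of $k$. By a hybrid argument, circuits of size $R^{O(m)}$ have advantage $O(R^{-\alpha})$. If $\mathrm{sel}_{a'}$ is the selector that equals $1$ when $a=a'$, then bit $i$ of $N(k,a)$ is the single quadratic gate
$$\sum_{a'}\frac{1+\mathrm{sel}_{a'}}2\,g_{a',i}(k).$$
∎ (Lemma 10)

### 5.2. Construction

The input consists of $m$ digits $a_1,\dots,a_m\in[R]$, written in binary. Every prefix $\omega$ has a *record* of $R^3$ bits. Disjoint parts of the record form a *key* $k_\omega\in\{\pm1\}^\kappa$ and *masks* $\nu_{\omega,a,t}\in\{\pm1\}^R$, one for each $a\in[R]$ and $t\in[\tau]$.

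The record of the empty prefix is a uniformly random secret. The record of $\omega a$ is $N(k_\omega,a)$. The target $o$ is the first bit of the record of the whole input.

The circuit first computes all selectors, in $O(\log\log R)$ layers. It then runs $m$ stages of $\tau$ layers each. Given the record of $\omega=(a_1,\dots,a_{i-1})$, stage $i$ computes the record of $\omega a_i$ by Lemma 10. The secret is substituted into the gates of the first stage.

Layer $t$ of stage $i$ also contains *mask gates*. For each $a\in[R]$ and each bit of $\nu_{\omega,a,t}$, there are $J$ copies of a gate that equals this bit if $a_i=a$, and equals 1 otherwise. Such a gate reads one selector and one bit of the record.

There are at most $R^{19}$ nodes in all. Given $s$ and $d$, let $R$ be the largest power of two with $R^{20}\le s$. Take $m=\Theta(d/\log(d\log s))$ under Assumption A and $m=\Theta(d)$ under Assumption B, with constants small enough that the depth is at most $d$. The range of $d$ ensures $1\le m\le R^{c_0}$. Add constant gates to reach size $s$ and depth $d$ exactly.

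On an input with prefix $\omega a$, the mean output of layer $t$ in stage $|\omega|+1$ is $1/s$ times
$$\theta_{\omega,a,t}+\langle G,\nu_{\omega,a,t}\rangle+b.\tag{7}$$
Here $\theta_{\omega,a,t}$ is the contribution of the gates computing $N$. It has absolute value at most $R^6$, and depends on the records only through $k_\omega$. The vector $G$ and the number $b$ depend only on $|\omega|$, $a$, $t$ and the labels, and $G$ has the law in Lemma 9. The outputs of the remaining layers do not involve the secret.

*Proof of Theorem 8.* Suppose a learner runs in time at most $R^m/100$. Choose the secret, the labels and a test input $x^*$ independently and uniformly. Say that the learner *wins* if $x^*$ is not the input of any of its examples and the sign of $H(x^*)$ is $o(x^*)$. It wins with probability at least $0.9^3-0.01>0.71$.

For each triple $(\omega,a,t)$, draw one independent copy of the variable $\xi$ from Lemma 9. Add it to (7), and clip the resulting mean to $[-1,1]$. This changes the law of each observed bit by at most $\zeta$. The winning probability therefore remains above $0.7$.

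Let $\omega_0,\dots,\omega_m$ be the prefixes of $x^*$. For $0\le i\le m$, define experiment $\mathcal E_i$ by making two changes for every $h<i$:

- omit the terms $\theta_{\omega_h,a,t}$ from (7), for all $a$ and $t$;
- give all children of $\omega_h$ independent uniform records.

Other records are computed from their parents as before. Thus $\mathcal E_0$ is the experiment just described. We pass from $\mathcal E_i$ to $\mathcal E_{i+1}$ in two steps.

First, omit the terms $\theta_{\omega_i,a,t}$. In $\mathcal E_i$ the record of $\omega_i$ is an independent uniform string. Each of its masks enters the experiment only through its own quantity (7). Condition on everything except these masks and their copies of $\xi$. The omitted terms are then fixed shifts of $R\tau$ independent variables. By Lemma 9, the expected change in total variation is
$$O(R\tau\cdot R^6J^{-1/2})=O(\tau/R).$$

Second, replace the records of the children of $\omega_i$ by uniform strings. After the first step, $k_{\omega_i}$ is used only to compute those records. Given them, a distinguisher can simulate the rest of the experiment, generating records and noise only when needed. It has size $R^{O(m)}$. Sampling real variables to $O(m\log R)$ bits introduces error $o(1/m)$. By Lemma 10, the winning probability changes by at most $1/(100m)+o(1/m)$.

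Since $m\tau/R=o(1)$, the learner wins $\mathcal E_m$ with probability at least $0.69-o(1)$. But in $\mathcal E_m$ the value $o(x^*)$ is an independent uniform bit, which appears only in examples with input $x^*$. So the learner wins with probability at most $1/2$, a contradiction.

Every learner therefore needs time above $R^m/100=s^{\Omega(m)}$. ∎ (Theorem 8)

## 6. EXTENSIONS

### 6.1. Semi-Random Labels

As in [12], the labels need not be uniform or independent. Suppose that each $\gamma_v\in[-1,1]$ has density at most $1/\Delta$, where $\Delta\le1$, conditional on all other labels in its own and earlier layers. Lemma 3 holds for every labeling, and $A_v$ is nonnegative. So the bound of Lemma 4 grows by at most a factor $2/\Delta$, and the running time becomes $(s/\varepsilon\delta\Delta)^{O(d)}$. In particular, an inverse-polynomial perturbation of adversarial labels suffices.

### 6.2. Other Kinds of Output

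Round $j$ uses only the pair $(x,y_j)$. It is therefore enough for each example to show the bit of one uniformly chosen layer, together with the index of that layer. A measurement in $[-1,1]$ with conditional mean $f_j(x)$ also suffices, whatever its noise, because it can be rounded randomly to a sign.

The labels can be fair coins if more outputs are allowed. Give each gate $q$ independent signs $\gamma_v^{(1)},\dots,\gamma_v^{(q)}$, and give each layer the $q$ corresponding outputs. The learner reads output $i$ with probability $2^{-i}$, and otherwise uses a fair coin. This simulates the label $\sum_i2^{-i}\gamma_v^{(i)}$, which can be coupled to within $2^{-q}$ of a uniform label. The law of each observed bit changes by at most $2^{-q}$, so Theorem 1 holds with $q=O(d\log(s/\varepsilon\delta))$.

Our proof does not cover a single output shared by all layers, since the frame would then depend on the label varied in Lemma 4. Nor does it cover gates of fan-in three whose intermediate products carry no labels.

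## APPENDIX A

### Normalization and Estimation

*Proof of Lemma 6.* Let $\Omega'=\{x\in\Omega:|\psi(x)|^2\le T/\beta\}$. By Markov's inequality, this discards measure at most $\beta$. Let $\Sigma=\mathbf E_{\Omega'}[\psi\psi^T]$. By Hoeffding's inequality, polynomially many examples give an empirical matrix $\hat\Sigma\succeq0$ with $\|\hat\Sigma-\Sigma\|\le\eta^2$.

Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\eta^2$. Then
$$T\ge\operatorname{tr}(\Pi\Sigma)\ge\eta^2\operatorname{rank}\Pi.$$
Let $\varphi=(I+\hat\Sigma)^{-1/2}\Pi\psi$, written in an orthonormal basis of the range of $\Pi$ and padded with zeros. The first property of a frame follows from $|\varphi|\le|\psi|$. The second follows from $\Sigma\preceq I+\hat\Sigma$.

If $a$ represents the node $p$, put $a_p=(I+\hat\Sigma)^{1/2}\Pi a$. Then
$$|a_p|^2\le1+a^T\hat\Sigma a\le1+\eta^2+(1+\eta)^2\le6.$$
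Also $\langle a_p,\varphi\rangle=\langle\Pi a,\psi\rangle$. Since $(I-\Pi)\Sigma(I-\Pi)\preceq3\eta^2I$, this function is within $(1+\sqrt3)\eta<3\eta$ of $p$ in the norm $\|\cdot\|_{\Omega'}$. ∎ (Lemma 6)

*Computing the fit.* We use the following standard result [20]. Suppose a convex function on a Euclidean ball of radius $r$ has unbiased gradient samples of norm at most $G$. Then $N$ steps of averaged projected stochastic gradient descent reach excess value $O(rG\log(2/\delta')/\sqrt N)$ with probability $1-\delta'$.

By Lemma 3, the fit lies in the Frobenius ball of radius $2K$. On that ball, each example gives an unbiased gradient of (3) of norm at most $6B+\eta^2\sqrt D\ln(1+4DK)$. By (2), the objective is $\eta^2/(4K+2)$-strongly convex there. An excess value of
$$\frac{\eta^2}{(8K+4)(B+D)^2}$$
therefore ensures $\|\hat M-M\|_F\le1/(B+D)$, and polynomially many steps suffice. The same result handles step 4 of Fig. 1.

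All matrix computations need only inverse-polynomial accuracy in these parameters, since the inequalities they must satisfy have that much slack.

## APPENDIX B

### Proof of Lemma 9

Write $\operatorname{sinc}t=(\sin t)/t$. The Fourier transform of $p_G$ is $\operatorname{sinc}^2(\zeta t)\prod_k\cos(G_kt)$, and
$$\mathbf E\cos^2(G_kt)=\frac{1+\operatorname{sinc}^J(2t)}2\le\exp\big(-c_1\min(1,Jt^2)\big)$$
for an absolute constant $c_1>0$. By Plancherel's theorem,
$$\mathbf E_G\int(p_G')^2\le\int t^2e^{-c_1R\min(1,Jt^2)}\operatorname{sinc}^4(\zeta t)\,dt=O\big((RJ)^{-3/2}+e^{-c_1R}\zeta^{-3}\big).$$
Since $m\le R^{1/4}$, the first term dominates.

The density $p_G$ is supported on an interval of length $2\sum_k|G_k|+4\zeta$, whose expectation is $O(R\sqrt J)$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbf E_G\int|p_G'|=O\big((R\sqrt J)^{1/2}(RJ)^{-3/4}\big)=O(J^{-1/2}).$$
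∎ (Lemma 9)
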